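\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bC}{\mb C}\newcommand{\bD}{\mb D}\newcommand{\bF}{\mb F}
\newcommand{\bG}{\mb G}\newcommand{\bH}{\mb H}\newcommand{\bI}{\mb I}
\newcommand{\bK}{\mb K}\newcommand{\bL}{\mb L}\newcommand{\bM}{\mb M}
\newcommand{\bN}{\mb N}\newcommand{\bP}{\mb P}\newcommand{\bQ}{\mb Q}
\newcommand{\bR}{\mb R}\newcommand{\bS}{\mb S}\newcommand{\bU}{\mb U}
\newcommand{\bV}{\mb V}\newcommand{\bX}{\mb X}\newcommand{\bZ}{\mb Z}
\newcommand{\be}{\mb e}
\newcommand{\bSig}{\bs\Sigma}\newcommand{\bDel}{\bs\Delta}
\newcommand{\bGam}{\bs\Gamma}\newcommand{\bLam}{\bs\Lambda}
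\newcommand{\bOm}{\bs\Omega}\newcommand{\bTh}{\bs\Theta}
\newcommand{\bd}{\bs\delta}
\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\Op}{\mathcal O_p}\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}\newcommand{\Fr}{\mathsf F}
\newcommand{\cov}{\operatorname{cov}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}

\title{Shuffle Before Splitting: Optimal Data Allocation and Communication for Distributed Matrix Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the columns of a $p\times q$ matrix time series should be allocated to computing nodes when the data follow a factor model with unknown, weakly dependent noise. We determine the minimax rate for the row loading space jointly over allocation rules and communication protocols, up to a logarithmic factor in the number of bits. The rate is governed by the \emph{reach} of the rule, the largest number of columns with which one column can ever share a node. Under a uniformly random allocation, two columns per node and one message of $\mathcal O(p\log(pqT))$ bits per node give the minimax rate of the pooled data. Under every fixed allocation, including grouping by geography or by population variance, the squared error can be larger by the square of the number of nodes. We find the number of bits needed to repair this loss. One reply from the server reduces that number by a factor of up to $p$, and further rounds give no additional polynomial gain. The lower bounds hold for arbitrary interactive protocols. The matching estimators are explicit, allow serial and cross-sectional dependence, and need no rank condition on any node. An extension to unit-root factors is also given.
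\end{abstract}

\section{Introduction}

Large panels of economic and financial series are commonly summarized by approximate factor models (Chamberlain and Rothschild, 1983; Bai and Ng, 2002). These models let the idiosyncratic terms be weakly correlated, as is expected of firms in one industry or of neighboring countries. For $T$ observations of a $p\times q$ matrix, Wang et al.\ (2019) introduced a factor model with separate row and column loadings. Chen and Fan (2023) developed $\alpha$-PCA for it, and Yu et al.\ (2022) added a projection step. When $T\ge q$, the projected estimator of the row loading space has squared error of order
\begin{equation}\label{pooled}
\psi_\infty=\frac1{qT}+\frac1{p^2q^2}.
\end{equation}
We call $\psi_\infty$ the pooled rate. Its second term is the price of not knowing the noise covariance.

When one machine cannot process the panel, the data are divided among nodes. Fan et al.\ (2019), and more recently Cen, Wang and Cho (2026), divide the observations, so that each node still sees every pair of variables. Gao and Tsay (2023) divide the series instead. Jiang et al.\ (2026) carried the latter approach over to matrix time series. To estimate the row loadings, they place $m$ columns on each of $s=q/m$ nodes, run $\alpha$-PCA locally, and average the resulting projections. Their bound on the squared error is $1/(mT)+1/p^2$, which they interpret as a trade-off between node size and accuracy. They also point out that performance depends on which columns share a node, and they recommend grouping similar columns by external covariates or by variance. This leaves two questions open. What is the best allocation? How much accuracy must a distributed method lose?

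This paper answers both. Say that a possibly random allocation rule has \emph{reach} at most $h$ if each column can share a node with at most $h$ columns, itself included. A fixed allocation has reach $m$, and a uniformly random allocation has reach $q$. Define
\begin{equation}\label{psi}
\psi(x)=\frac1{qT}+\frac1{p^2q^2}+\frac1{h(p^2h+qx)}+\frac1{qm(p^2h+x)}.
\end{equation}
Suppose that $T\ge q$, that $p\ge\log q$, and that each node may exchange $B$ bits with the server, enough at least to send one loading matrix. We prove that the best attainable squared error is of order
\[
\psi(B)\ \text{ with one round of communication},\qquad \psi(pB)\ \text{ with two or more rounds},
\]
up to a logarithmic factor in $B$.

Taking $h=q$ shows that small nodes need not cost anything in rate: two randomly chosen columns per node suffice for the pooled rate. Taking $h=m$ shows that a fixed allocation can lose a factor $s^2$, whatever estimator is used. For example, let $p=q$, $T=p^3$ and $m=2$. Up to logarithms, a fixed allocation then needs $p^3$ bits per node to attain the pooled rate in one round, and $p^2$ bits with unrestricted interaction. A random allocation needs $p$ bits and one round.

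The reason is that a small change in the loadings can be disguised. If the noise covariance is adjusted on all pairs of columns that might meet, no node sees any change in the law of its data. The adjusted noise remains weakly dependent as long as the loadings move by $\mathcal O(1/(ph))$ per entry. Such a change can be exposed only by spending bits on covariances between nodes. Randomization makes the disguise harder because it enlarges the set of pairs that might meet.

Random partitions have been used as a computational device by Mackey et al.\ (2015) and Sabnis et al.\ (2016). To our knowledge, their minimax advantage over fixed partitions in factor models has not been established. The closest lower bounds concern a given partition of the variables. Hadar et al.\ (2019) found the interactive cost of estimating a correlation. Rahmani et al.\ (2025) treated covariance matrices and showed that interaction can save a factor of the dimension. Tan and Han (2026) considered sparse covariances, and Chen and Zhang (2026) considered regression. In our problem the nodes are strongly dependent through the factors, each node can estimate the target by itself, and the issue is a bias that is common to the nodes. Our proof isolates the part of the score that is invisible to every node. It then combines the Fisher information approach of Barnes et al.\ (2020) with a form of the inequality of Hadar et al.\ (2019). Our estimators draw on the diversified projections of Fan and Liao (2022), on inverse probability weighting (Horvitz and Thompson, 1952), and on incomplete $U$-statistics (Blom, 1976).

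The paper thus makes three contributions. First, it proves a lower bound for every allocation rule of a given reach and every interactive protocol. Second, it gives matching procedures. The simplest of them runs in time linear in the size of the local data and improves the rate of Jiang et al.\ (2026) to \eqref{pooled}. Third, it extends this procedure to unit-root factors, where the rate becomes $1/(qT^2)$.

Section~\ref{sec2} describes the model and the procedures. Section~\ref{sec3} states the main results, Section~\ref{sec4} treats unit roots, and Section~\ref{sec5} concludes. Proofs are in the Appendix. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_2$ for the Euclidean or operator norm, $\|\cdot\|_\Fr$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\be_\nu$ for a standard basis vector. For two loading matrices, $\cD(\cdot,\cdot)$ is the Frobenius distance between the orthogonal projections onto their column spaces. If $\wh\bR^\top\wh\bR=p\bI$, then $\cD^2(\wh\bR,\bR)=2p^{-1}\min_\bH\|\wh\bR-\bR\bH\|_\Fr^2$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the numbers of factors and on the constant $\kappa$ in our assumptions.

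\section{Model and Methodology}\label{sec2}

\subsection{Model Setting}

We observe
\begin{equation}\label{model}
\mb Y_t=\bR\bF_t\bC^\top+\mb E_t,\qquad t\in[T],
\end{equation}
where $\bR\in\mathbb R^{p\times k}$, $\bC\in\mathbb R^{q\times r}$, and $k,r$ are fixed and known. Put $d=kr$. As in Jiang et al.\ (2026), $\bR$ is estimated from nodes that hold whole columns. Transposing the data gives the corresponding results for $\bC$ and nodes that hold whole rows.

Let $\bX_j$ and $\bU_j$ be the $T\times p$ matrices whose $t$-th rows are the $j$-th columns of $\mb Y_t$ and $\mb E_t$. Let $\bF\in\mathbb R^{T\times d}$ have rows $\operatorname{vec}(\bF_t)^\top$, and let $\mb c_j^\top$ be the $j$-th row of $\bC$. Then
\begin{equation}\label{column}
\bX_j=\bF\bL_j^\top+\bU_j,\qquad \bL_j=\mb c_j^\top\otimes\bR=\bR(\mb c_j^\top\otimes\bI_k).
\end{equation}

\subsection{Allocation Rules and Protocols}

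An \emph{allocation rule} is a random partition of $[q]$ into sets $J_1,\dots,J_s$ of size $m$, drawn independently of the data. Node $i$ stores $\{\bX_j:j\in J_i\}$. Let $\cH$ be the set of pairs $(j,l)$, including $j=l$, that share a node with positive probability. The \emph{reach} of the rule is $\max_j|\{l:(j,l)\in\cH\}|$. Intermediate values arise when data may be moved only within an institution or a jurisdiction.

The \emph{stratified rule} fixes a partition of $[q]$ into strata of size $h$. It then splits each stratum into nodes uniformly at random, independently across strata. We write $I(j)$ for the stratum of column $j$.

Each node is linked to a central server that holds no data. The realized allocation and an unlimited supply of random numbers are known to all parties. In a \emph{protocol with budget $B$}, the conversation on each link follows a binary protocol tree of depth at most $B$. A node's bits depend on its data and on the history of its own link. The server's bits may depend on everything it has received. The server outputs the estimator. There is no restriction on computation or on the number of rounds. In a \emph{one-round} protocol the server sends nothing. In a \emph{two-round} protocol it replies once, between two messages from each node.

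\subsection{Estimation Procedure with Short Messages}\label{sec2.3}

We use the stratified rule. From the shared randomness, draw $\bG_1,\bG_2\in\mathbb R^{T\times d}$ and $\mb g_1\in\mathbb R^T$ with $\mathcal N(0,1/T)$ entries, and $\mb g_2\in\mathbb R^p$ with $\mathcal N(0,1/p)$ entries, all independent. Each column yields a scalar weight and a proxy for the factors,
\[
a_j=\mb g_1^\top\bX_j\mb g_2,\qquad \bZ_j=\frac1p\bX_j\bV_j\in\mathbb R^{T\times d},\quad\text{where }\bV_j=\bX_j^\top\bG_1 .
\]
For $I\subset[q]$, let $\bZ_I$ be the average of $\bZ_j$ over $j\in I$, and put $\bZ=\bZ_{[q]}$.

By \eqref{column}, the signal part of $\bX_j^\top\bZ_I$ lies in the column space of $\bR$, and its noise part is less biased when $I$ is large. We would therefore like to use $\bZ_{I(j)}$ as an instrument for column $j$. A node holds only a random sample of the stratum, so we weight each pair by the inverse of the probability that it meets. Set $w_{jj}=1$, set $w_{jl}=(h-1)/(m-1)$ if $j\ne l$ share a node, and set $w_{jl}=0$ otherwise. Define
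\begin{equation}\label{Mhat}
\wh\bM=\frac1{qhT}\sum_{i=1}^s\ \sum_{j,l\in J_i}w_{jl}\,a_j\bX_j^\top\bZ_l .
\end{equation}
Node $i$ sends the inner sum, a $p\times d$ matrix that takes $\mathcal O(pmT)$ operations to compute. The estimator $\wh\bR$ is $\sqrt p$ times the matrix of the $k$ leading left singular vectors of $\wh\bM$.

\subsection{Estimation Procedure with Longer Messages}\label{sec2.4}

Additional bits are used to estimate the bias that remains within strata. For a stratum $I$, define
\[
\bD_I=\bZ_I-\bZ(\bG_2^\top\bZ)^{-1}\bG_2^\top\bZ_I .
\]
Subtracting $\bD_I$ from $\bZ_I$ turns the stratum instrument into a linear transformation of the pooled instrument. The factors cancel in $\bD_I$, so this matrix is small and a short sketch of it is enough. For $1\le n\le T$, draw $\bS\in\mathbb R^{n\times T}$ with independent $\mathcal N(0,1/n)$ entries, and set
\begin{equation}\label{Mtilde}
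\wt\bM=\wh\bM-\frac1{qT}\sum_{j=1}^qa_j(\bS\bX_j)^\top\bS\bD_{I(j)} .
\end{equation}
The estimator $\wt\bR$ is obtained from $\wt\bM$ as $\wh\bR$ is from $\wh\bM$.

To compute \eqref{Mtilde}, each node also sends $\bG_2^\top\bZ_{J_i}$ and $\bS\bZ_{J_i}$, from which the server obtains every $\bS\bD_I$. There are then two ways to finish.
\begin{itemize}
\item \emph{One round.} Node $i$ includes $\sum_{j\in J_i}a_j\bS\bX_j$ in its message. This uses $\mathcal O(np)$ numbers per link.
\item \emph{Two rounds.} The server sends $\bS\bD_I$ to the nodes of stratum $I$, and each node returns its part of the sum in \eqref{Mtilde}. This uses $\mathcal O(n+p)$ numbers per link.
\end{itemize}

\section{Theoretical Properties}\label{sec3}

We fix a constant $\kappa$ that is sufficiently large in terms of $k$ and $r$, and impose the following conditions.

\begin{assumption}\label{a1}
All rows of $\bR$ and $\bC$ have norm at most $\kappa$. The eigenvalues of $\bOm_\bR=\bR^\top\bR/p$ and $\bOm_\bC=\bC^\top\bC/q$ are at least $1/\kappa$.
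\end{assumption}

\begin{assumption}\label{a2}
With probability at least $1-\kappa/T$, the eigenvalues of $\bs\Phi=\bF^\top\bF/T$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

\begin{assumption}\label{a3}
The vector of all $pqT$ noise entries equals $\mb A\mb z$ for a nonrandom $\mb A$ with $\|\mb A\|_2\le\kappa$. The vector $\mb z$, of any length, is independent of $\bF$. Its entries are independent, with mean zero, variance one, and sub-Gaussian norm at most $\kappa$.
\end{assumption}

\begin{assumption}\label{a4}
We have $m\ge2$, $m$ divides $h$, $h$ divides $q$, $T\ge q$, and $p\ge\log q$.
\end{assumption}

Assumption~\ref{a1} concerns the whole panel only. A node or a stratum may have rank-deficient loadings. Assumption~\ref{a2} requires $\operatorname{vec}(\bF_t)$ to be nondegenerate but does not require stationarity. Assumption~\ref{a3} permits heteroskedasticity and dependence across rows, columns and time, with no known ordering and no Kronecker structure. In Assumption~\ref{a4}, $m$ and $h$ may stay bounded.

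Let $\mathcal P$ be the class of models satisfying Assumptions~\ref{a1}--\ref{a3}. Limits are taken as $q\to\infty$, and all $\mathcal O_p$ bounds in this section are uniform over $\mathcal P$. We begin with the two estimators.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1}--\ref{a4} and the stratified rule,
\begin{align*}
\cD^2(\wh\bR,\bR)&=\Op\Big(\frac1{qT}+\frac1{p^2h^2}\Big),\\
\cD^2(\wt\bR,\bR)&=\Op\Big(\psi_\infty+\frac1{pqhn}+\frac{1\{h>m\}}{p^2qhm}\Big).
\end{align*}
Both bounds remain valid when every transmitted number is encoded with $\mathcal O(\log(pqT))$ bits.
\end{theorem}

The next two theorems identify the function $\psi$ in \eqref{psi} as the minimax rate.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a4} hold. Put $\ell=K_0\log(pqT)$ for a sufficiently large constant $K_0$, and let $B\ge p\ell$. Under the stratified rule, there is a one-round protocol with budget $B$ and squared error $\Op(\psi(B/\ell))$. There is also a two-round protocol with budget $B$ and squared error $\Op(\psi(pB/\ell))$.
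\end{theorem}

\begin{theorem}\label{t3}
Let Assumption~\ref{a4} hold. There are constants $c>0$ and $q_0$, depending only on $k,r,\kappa$, such that the following holds for $q\ge q_0$. For every allocation rule of reach at most $h$ and every protocol with budget $B$, the output $\check\bR$ satisfies
\[
\sup_{\mathcal P}\ \Pp\big\{\cD^2(\check\bR,\bR)\ge c\,\psi(pB)\big\}\ge c .
\]
For one-round protocols, the same holds with $\psi(B)$ in place of $\psi(pB)$. For estimators that use the pooled data, it holds with $\psi_\infty$.
\end{theorem}

Put $T_*=\min(T,p^2q)$, so that $\psi_\infty\asymp1/(qT_*)$. For $h=q$ we have $\psi(x)\asymp\psi_\infty$ for every $x\ge0$. For $h=m$ the fourth term of \eqref{psi} is at most the third, so
\begin{equation}\label{fixed}
\psi(x)\asymp\frac1{qT_*}+\frac1{p^2m^2+qmx}.
\end{equation}
Theorems~\ref{t2} and \ref{t3} therefore give the following comparison.

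\begin{corollary}\label{c1}
Let Assumption~\ref{a4} hold.
\begin{enumerate}
\item[(a)] Under the uniformly random allocation, for every $m\ge2$, the pooled minimax rate is attained in one round with $\mathcal O(p\ell)$ bits per node.
\item[(b)] Under any fixed allocation, if $p^2m^2=o(qT_*)$, attaining the pooled rate over $\mathcal P$ requires a budget of order at least $T_*/m$ in one round, and at least $T_*/(pm)$ in any number of rounds. Budgets of order $(p+T_*/m)\ell$ in one round and $\{p+T_*/(pm)\}\ell$ in two rounds suffice.
\end{enumerate}
\end{corollary}

\begin{remark}
(i) If $T\ge p^2q$, the ratio of \eqref{fixed} to the pooled rate is of order $1+s^2/(1+sx/p^2)$. For messages of the size of a loading matrix, a fixed allocation thus loses a factor $s\min(s,p)$ in one round and a factor $s$ with unlimited interaction, up to logarithms.

(ii) If $x\le p^2m$, the fourth term of \eqref{psi} is at most twice the third. In this range the rate depends on the reach and not on the node size.

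(iii) The loss from a fixed allocation occurs in ordinary models. Those used for the first three terms of \eqref{psi} are Gaussian and independent over time, and their noise covariance has bounded absolute row sums. Any $\bC$ allowed by Assumption~\ref{a1} may be used. For the third term with $h=m$, the noise is even independent across nodes.

(iv) In the models used for the third term, the law of each single column depends on neither the unknown parameter nor the allocation. Sorting the columns by their population variances or autocovariances is therefore a fixed allocation on these models, and the lower bound \eqref{fixed} applies to it. The same is true of sorting by external covariates.
\end{remark}

Table~\ref{tab} compares these rates with earlier ones. The earlier rates were derived under mixing and finite moment conditions, which differ from our assumptions.

\begin{table}[ht]
\centering
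\caption{Squared error for the row loading space when $T\ge q$.}\label{tab}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Procedure & Bits per node & Rate\\
\midrule
Projected estimator (Yu et al., 2022) & pooled data & $\psi_\infty$\\
dPCA (Jiang et al., 2026) & $p$ & $\frac1{mT}+\frac1{p^2}$\\
Fixed allocation, best one-round protocol & $B\ge p$ & $\psi_\infty+\frac1{p^2m^2+qmB}$\\
Fixed allocation, best interactive protocol & $B\ge p$ & $\psi_\infty+\frac1{pqmB}$\\
Random allocation, estimator $\wh\bR$ & $p$ & $\psi_\infty$\\
\bottomrule
\end{tabular}\\[3pt]
{\footnotesize Logarithmic factors in the number of bits are omitted.}
\end{table}

\section{Extension to Unit-Root Nonstationary Time Series}\label{sec4}

The estimator $\wh\bR$ is unchanged when the data are rescaled. It can therefore be used without knowing whether the factors are stationary or integrated. For integrated factors, we replace Assumption~\ref{a2} by the following condition.

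\begin{assumption}\label{a5}
The matrix $\bF^\top\bF/T^2$ and its inverse are $\Op(1)$.
\end{assumption}

This holds whenever $T^{-1/2}\operatorname{vec}(\bF_{\lfloor Tu\rfloor})$ converges weakly to a nondegenerate Brownian motion, which is the setting of Section 4 of Jiang et al.\ (2026).

\begin{theorem}\label{t4}
Under Assumptions~\ref{a1} and \ref{a3}--\ref{a5} and the stratified rule,
\[
\cD^2(\wh\bR,\bR)=\Op\Big(\frac1{qT^2}+\frac1{p^2h^2T^2}\Big).
\]
\end{theorem}

\begin{remark}
The corresponding bound of Jiang et al.\ (2026) is $1/(mT^2)+1/(p^2T^2)$. Once $h\ge\sqrt q/p$, Theorem~\ref{t4} gives $1/(qT^2)$ for every $m\ge2$. This is the rate of least squares when $\bC$ and the factors are known.
\end{remark}

\section{Concluding Remarks}\label{sec5}

We determined how allocation, node size, message length and interaction limit the accuracy of distributed loading estimation under weakly dependent noise. If columns can be moved, they should be assigned at random, and the pairs that meet should be reweighted. If they cannot be moved, the resulting bias has to be removed by communication, and one reply from the server achieves this at nearly the least possible cost.

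The results concern rates. We have not optimized constants or studied finite-sample performance, and a logarithmic gap in the budget remains. The lower bound assumes that each column is stored on one node. It does not cover replicated columns, or protocols that combine a row partition and a column partition to estimate the same loading matrix. These designs, and short panels with $T<q$, remain open.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.
\item Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability} 44, 2479--2506.
\item Barnes, L. P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research} 21(236), 1--30.
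\item Blom, G. (1976). Some properties of incomplete $U$-statistics. \emph{Biometrika} 63, 573--580.
\item Cen, Z., Wang, F. and Cho, H. (2026). Federated estimation of loading spaces in tensor factor models under differential privacy. arXiv:2611.01903.
\item Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM Journal on Computing} 41, 1299--1317.
\item Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51, 1281--1304.
\item Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{Journal of the American Statistical Association} 118, 1038--1055.
\item Chen, Z. and Zhang, W. (2026). Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417.
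\item Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{Journal of the American Statistical Association} 117, 909--924.
\item Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. \emph{Annals of Statistics} 47, 3009--3031.
\item Gao, Z. and Tsay, R. S. (2023). Divide-and-conquer: A distributed hierarchical factor approach to modeling large-scale time series data. \emph{Journal of the American Statistical Association} 118, 2698--2711.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{Proceedings of STOC 2019}. arXiv:1901.09100.
\item Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association} 47, 663--685.
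\item Jiang, H., Li, Y. and Gao, Z. (2026). Split-and-conquer: Distributed factor modeling for high-dimensional matrix-variate time series. arXiv:2601.11091.
\item Mackey, L., Talwalkar, A. and Jordan, M. I. (2015). Distributed matrix completion and robust factorization. \emph{Journal of Machine Learning Research} 16, 913--960.
\item Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.
\item Sabnis, G., Pati, D., Engelhardt, B. and Pillai, N. (2016). A divide and conquer strategy for high dimensional Bayesian factor models. arXiv:1612.02875.
\item Tan, J. Y. and Han, G. (2026). Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.
\item Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{Journal of Econometrics} 208, 231--248.
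\item Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. \emph{Journal of Econometrics} 229, 201--217.
\end{list}}

\section*{Appendix A: Proof of Theorems}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A.1 Lemmas for the upper bounds}

To cover Theorem~\ref{t4} as well, we suppose that $\|\mb A\|_2\le\kappa\sigma$ for some $\sigma\in(0,1]$. We condition on a value of $\bF$ for which the eigenvalues of $\bs\Phi$ lie in $[1/\kappa,\kappa]$. We write $j\sim l$ if $I(j)=I(l)$, and $\sum_I$ for a sum over strata. Define
\[
\bSig_{jl}=\frac1T\E\,\bU_j^\top\bU_l,\qquad \bDel_{jl}=\frac1T\bU_j^\top\bX_l-\bSig_{jl},\qquad \epsilon^2=\frac1{ph}+\frac1T .
\]
The block matrix $\bSig=(\bSig_{jl})$ satisfies $\|\bSig\|_2\lesssim\sigma^2$, and $\epsilon\to0$ by Assumption~\ref{a4}. We use repeatedly that a nonnegative variable is $\Op(b)$ whenever one of its conditional expectations is $\Op(b)$.

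\begin{lemma}\label{l1}
For nonrandom $\mb b_{jl}\in\mathbb R^p$ and $\bs\beta\in\mathbb R^q$,
\begin{align}
\E\Big\|\sum_{j,l}\bDel_{jl}\mb b_{jl}\Big\|_2^2&\lesssim\frac{\sigma^2p}T\Big\{\sum_j\Big\|\sum_l\bL_l^\top\mb b_{jl}\Big\|_2^2+\sum_{j,l}\|\mb b_{jl}\|_2^2\Big\},\label{m1}\\
\E\Big\|\sum_j\beta_j\bDel_{jl}\Big\|_\Fr^2&\lesssim\frac{\sigma^2p^2}T\|\bs\beta\|_2^2\qquad\text{for each }l.\label{m2}
\end{align}
Moreover, a $T\times N$ matrix $\bU$ formed from $N$ distinct noise series satisfies $\E\|\bU\|_2^2\lesssim T+N$.
\end{lemma}

\begin{proof}
Each of the $p$ coordinates of the sum in \eqref{m1} is a linear form in the noise plus a centered quadratic form. The coefficients of the linear form have squared norm $T^{-2}\sum_j\|\bF\sum_l\bL_l^\top\mb b_{jl}\|_2^2$, and its variance is at most $\|\mb A\|_2^2$ times this quantity. The matrix $\bQ$ of the quadratic form has $\|\bQ\|_\Fr^2=T^{-1}\sum_{j,l}\|\mb b_{jl}\|_2^2$. Since the entries of $\mb z$ are independent with bounded fourth moments, its variance is $\lesssim\|\mb A^\top\bQ\mb A\|_\Fr^2\lesssim\sigma^4\|\bQ\|_\Fr^2$. This proves \eqref{m1}.

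For \eqref{m2}, take $\mb b_{jl}=\beta_j\be_\nu$ for the given $l$ and zero otherwise, use $\|\bL_l^\top\be_\nu\|_2\le\kappa^2$, and sum over $\nu\in[p]$. Finally, $\mb u^\top\bU\mb v$ has bounded sub-Gaussian norm for all unit vectors $\mb u,\mb v$. A union bound over $1/4$-nets of sizes $9^T$ and $9^N$ gives the last claim.
\end{proof}

Let $\bU_{(\nu)}\in\mathbb R^{T\times q}$ be the noise history of row $\nu$. By Lemma~\ref{l1} and $T\ge q$, the event $\sum_\nu\|\bU_{(\nu)}\|_2^2\le\eta pT$ has probability $1-\mathcal O(1/\eta)$. To prove $\Op$ bounds, it suffices to work on this event for an arbitrary fixed $\eta$, with constants that may depend on $\eta$. On this event, for all $j$ and $\bs\beta$,
\begin{equation}\label{event}
\|\bX_j\|_\Fr^2\lesssim pT,\qquad\|(\bU_1,\dots,\bU_q)\|_2^2\lesssim pT,\qquad\Big\|\sum_j\beta_j\bU_j\Big\|_\Fr^2\lesssim pT\|\bs\beta\|_2^2 .
\end{equation}
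Let $\E_*$ denote expectation given the data. The first bound in \eqref{event} gives
\begin{equation}\label{sizes}
\E_*a_j^2\lesssim1,\qquad\E_*\|\bV_j\|_\Fr^2\lesssim p,\qquad\E_*\|\bZ_j\|_\Fr^2\lesssim T .
\end{equation}

Split $a_j=a_j^0+a_j^1$ and $\bV_j=\bV_j^0+\bV_j^1$ into signal and noise parts according to \eqref{column}. Then
\[
a_j^0=\bs\alpha^\top\mb c_j,\quad\bV_j^0=\bL_j\bs\Psi,\qquad\text{where }\bs\alpha=\Big(\sum_tg_{1t}\bF_t\Big)^\top\bR^\top\mb g_2,\quad\bs\Psi=\bF^\top\bG_1 .
\]
The vector $\bF^\top\mb g_1$ and the columns of $\bs\Psi$ are independent $\mathcal N(\mb0,\bs\Phi)$ vectors, and $\bR^\top\mb g_2\sim\mathcal N(\mb0,\bOm_\bR)$ is independent of them. Hence $\|\bs\alpha\|_2$, $\|\bs\alpha\|_2^{-1}$, $\bs\Psi$ and $\bs\Psi^{-1}$ are $\Op(1)$.

Let $\bV,\bV^1\in\mathbb R^{pq\times d}$ stack the $\bV_j$ and the $\bV_j^1$. By \eqref{event}, the conditional second moment matrices of $(a_j^1)_j$ and of each column of $\bV^1$ have norms $\lesssim1$ and $\lesssim p$, respectively. Thus
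\begin{equation}\label{decouple}
\E_{\mb g_1,\mb g_2}\Big\|\sum_ja_j^1\bGam_j\Big\|_\Fr^2\lesssim\sum_j\|\bGam_j\|_\Fr^2,\qquad
\E_{\bG_1}\Big\|\sum_l\bGam_l\bV_l^1\Big\|_\Fr^2\lesssim p\sum_l\|\bGam_l\|_\Fr^2 ,
\end{equation}
for any matrices $\bGam_j$ that do not depend on the variables being averaged. In particular, the $\bGam_j$ may depend on the noise.

\begin{lemma}\label{l2}
Under the stratified rule, for any nonrandom matrices $\bGam_{jl}$ of a common size,
\[
\E\Big\|\sum_{j\sim l}(w_{jl}-1)\bGam_{jl}\Big\|_\Fr^2\le\frac{16h}m\,1\{h>m\}\sum_{j\sim l}\|\bGam_{jl}\|_\Fr^2 .
\]
\end{lemma}

\begin{proof}
The sum vanishes if $h=m$. Otherwise $h\ge4$. Consider the indicators that the unordered pairs in one stratum share a node. Each has mean $\theta=(m-1)/(h-1)$ and variance $v\le\theta$. By symmetry, two indicators have a covariance $v_1$ if the pairs have one element in common, and a covariance $v_0$ if the pairs are disjoint. Each column has exactly $m-1$ partners, so
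\[
v+(h-2)v_1=0,\qquad2v_1+(h-3)v_0=0 .
\]
Every absolute row sum of the covariance matrix therefore equals $v+2(h-2)|v_1|+\binom{h-2}2|v_0|=4v$. Different strata are independent. Hence the left side is at most $4\theta^{-1}\sum_{j<l,\,j\sim l}\|\bGam_{jl}+\bGam_{lj}\|_\Fr^2$, and $\theta^{-1}\le2h/m$.
\end{proof}

Put $\bOm_I=h^{-1}\sum_{j\in I}\mb c_j\mb c_j^\top$, $\bLam_I=(\bOm_I\otimes\bOm_\bR)\bs\Psi$, and $\bN_I=\bZ_I-\bF\bLam_I$. Note that $\max_I\|\bLam_I\|_2=\Op(1)$.

\begin{lemma}\label{l3}
We have $(\bG_2^\top\bZ)^{-1}=\Op(1)$. Both $\frac hq\sum_I\|\bN_I\|_\Fr^2$ and $\frac hq\sum_I\|\bD_I\|_\Fr^2$ are $\Op(T\epsilon^2)$.
\end{lemma}

\begin{proof}
By definition,
\[
ph\,\bN_I=\bF\sum_{l\in I}\bL_l^\top\bU_l^\top\bG_1+\sum_{l\in I}\bU_l\bV_l .
\]
Given $\bG_1$, the first term is linear in the noise, and its expected squared norm is $\lesssim Tph$. By \eqref{sizes}, the conditional second moment of the second term is $\lesssim ph\|(\bU_l)_{l\in I}\|_2^2$, whose mean is $\lesssim ph(T+ph)$ by Lemma~\ref{l1}. This proves the claim about $\bN_I$.

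Averaging over strata gives $\bZ=\bF\bLam+\bN$, where $\bLam=(\bOm_\bC\otimes\bOm_\bR)\bs\Psi$ and $\|\bN\|_\Fr^2=\Op(T\epsilon^2)$. Since $\bLam^{-1}=\Op(1)$ and $\epsilon\to0$, the matrix $\bZ^\top\bZ/T$ and its inverse are $\Op(1)$. Given $\bZ$, the rows of $\bG_2^\top\bZ$ are independent $\mathcal N(\mb0,\bZ^\top\bZ/T)$ vectors. Thus $(\bG_2^\top\bZ)^{-1}=\Op(1)$.

Finally, put $\bN_I'=\bZ_I-\bZ\bLam^{-1}\bLam_I=\bN_I-\bN\bLam^{-1}\bLam_I$. These matrices obey the same bound as the $\bN_I$ and do not depend on $\bG_2$. The last claim follows from
\[
\bD_I=\bN_I'-\bZ(\bG_2^\top\bZ)^{-1}\bG_2^\top\bN_I',\qquad\E_{\bG_2}\|\bG_2^\top\bN_I'\|_\Fr^2=\frac dT\|\bN_I'\|_\Fr^2 .\qedhere
\]
\end{proof}

Substitute \eqref{column} for the factor $\bX_j$ displayed in \eqref{Mhat} and \eqref{Mtilde}. This gives
\begin{equation}\label{decomp}
\wh\bM=\bR\wh\bH+\bs\Xi_1+\bs\Xi_2,\qquad\wt\bM=\bR\wt\bH+\bs\Xi_1+\bs\Xi_3+\bs\Xi_4,
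\end{equation}
where
\begin{align*}
\wh\bH&=\frac1{qhT}\sum_{j\sim l}w_{jl}a_j(\mb c_j^\top\otimes\bI_k)\bF^\top\bZ_l,&
\wt\bH&=\wh\bH-\frac1{qT}\sum_ja_j(\mb c_j^\top\otimes\bI_k)(\bS\bF)^\top\bS\bD_{I(j)},\\
\bs\Xi_1&=\frac1{qhT}\sum_{j\sim l}(w_{jl}-1)a_j\bU_j^\top\bZ_l,&
\bs\Xi_2&=\frac1{qT}\sum_ja_j\bU_j^\top\bZ_{I(j)},\\
\bs\Xi_3&=\frac1{qT}\sum_ja_j\bU_j^\top(\bZ_{I(j)}-\bD_{I(j)}),&
\bs\Xi_4&=\frac1{qT}\sum_ja_j\bU_j^\top(\bI_T-\bS^\top\bS)\bD_{I(j)} .
\end{align*}

\begin{lemma}\label{l4}
The reciprocals of the $k$-th singular values of $\wh\bH$ and $\wt\bH$ are $\Op(1)$.
\end{lemma}

\begin{proof}
We make three successive replacements in $\wh\bH$. Replacing $w_{jl}$ by $1$ changes it by $\Op(q^{-1/2})$, by Lemma~\ref{l2} and \eqref{sizes}. Replacing $\bZ_{I(j)}$ by $\bF\bLam_{I(j)}$ then changes it by $\Op(\epsilon)$, by Lemma~\ref{l3} and the Cauchy--Schwarz inequality. Replacing $a_j$ by $a_j^0$ changes it by $\Op(q^{-1/2})$, by \eqref{decouple}. Therefore
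\[
\wh\bH=\bH+o_p(1),\qquad\bH=\frac hq\sum_I(\bOm_I\bs\alpha\otimes\bI_k)^\top\bs\Phi\bLam_I .
\]
Since $\bS$ preserves squared norms in expectation, Lemma~\ref{l3} and the Cauchy--Schwarz inequality also give $\wt\bH-\wh\bH=\Op(\epsilon)$.

Let $\mb J=\bs\Psi^{-1}(\bs\alpha\otimes\bOm_\bR^{-1})$, which is $\Op(1)$. Then $\bLam_I\mb J=\bOm_I\bs\alpha\otimes\bI_k$. Hence $\bH\mb J$ is symmetric and, by Jensen's inequality,
\[
\bH\mb J\succeq\kappa^{-1}\frac hq\sum_I\|\bOm_I\bs\alpha\|_2^2\,\bI_k\succeq\kappa^{-1}\|\bOm_\bC\bs\alpha\|_2^2\,\bI_k\succeq\kappa^{-3}\|\bs\alpha\|_2^2\,\bI_k .
\]
So the $k$-th singular value of $\bH$ is at least $\kappa^{-3}\|\bs\alpha\|_2^2/\|\mb J\|_2$, and the claim follows.
\end{proof}

\begin{lemma}\label{l5}
We have
\begin{align*}
\frac1p\|\bs\Xi_1\|_\Fr^2&=\Op\Big(\frac{\sigma^2}{qT}+\frac{\sigma^41\{h>m\}}{p^2qhm}\Big),&
\frac1p\|\bs\Xi_2\|_\Fr^2&=\Op\Big(\frac{\sigma^2}{qT}+\frac{\sigma^4}{p^2h^2}\Big),\\
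\frac1p\|\bs\Xi_3\|_\Fr^2&=\Op(\psi_\infty),&
\frac1p\|\bs\Xi_4\|_\Fr^2&=\Op\Big(\frac{\epsilon^2}{nq}\Big).
\end{align*}
\end{lemma}

\begin{proof}
\emph{The term $\bs\Xi_1$.} Apply Lemma~\ref{l2}, conditionally on everything but the allocation, to
$\bGam_{jl}=a_j(\bSig_{jl}+\bDel_{jl})\bV_l/(pqh)$. Given the data, $a_j$ and $\bV_l$ are independent. Also, $\sum_j\|\bSig_{jl}\bV_l\|_\Fr^2\le\|\bSig\|_2^2\|\bV_l\|_\Fr^2$. By \eqref{sizes} and \eqref{m2},
\[
(pqh)^2\,\E_*\sum_{j\sim l}\|\bGam_{jl}\|_\Fr^2\lesssim\sigma^4pq+p\sum_{j\sim l}\|\bDel_{jl}\|_\Fr^2=\Op\Big(\sigma^4pq+\frac{\sigma^2p^3qh}T\Big).
\]
This gives the first bound.

\emph{The term $\bs\Xi_2$.} We have $pqh\,\bs\Xi_2=\sum_{j\sim l}a_j(\bSig_{jl}+\bDel_{jl})\bV_l$. Bounding each stratum and then applying the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_{j\sim l}a_j\bSig_{jl}\bV_l\Big\|_\Fr^2\le\|\bSig\|_2^2\Big(\sum_ja_j^2\Big)\|\bV\|_\Fr^2=\Op(\sigma^4pq^2).
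\]
For the remaining sum, write $a_j\bV_l=a_j^0\bV_l^0+a_j^0\bV_l^1+a_j^1\bV_l$. It suffices to show that each of the three resulting sums has squared norm $\Op(\sigma^2p^3qh^2/T)$.

In the first sum, the coefficients are independent of the noise. The bound follows from \eqref{m1}, with $\mb b_{jl}$ a column of $1\{j\sim l\}a_j^0\bL_l\bs\Psi$, because $\|\bL_l\|_2^2\lesssim p$. For the second sum, \eqref{decouple} bounds a conditional second moment by a multiple of
\[
p\sum_l\Big\|\sum_{j\in I(l)}a_j^0\bDel_{jl}\Big\|_\Fr^2=\Op(\sigma^2p^3qh/T),
\]
where we used \eqref{m2}. For the third sum, \eqref{decouple} gives a multiple of
\[
\sum_j\Big\|\sum_{l\in I(j)}\bDel_{jl}\bV_l\Big\|_\Fr^2\le h\sum_{j\sim l}\|\bDel_{jl}\|_\Fr^2\|\bV_l\|_\Fr^2=\Op(\sigma^2p^3qh^2/T),
\]
where we used \eqref{sizes} and \eqref{m2}.

\emph{The term $\bs\Xi_3$.} Recall that $\bZ_I-\bD_I=\bZ(\bG_2^\top\bZ)^{-1}\bG_2^\top\bZ_I$. Let $\chi_I$ be the entry of $\bG_2^\top\bZ_I$ in a fixed position, and put $\beta_j=a_j\chi_{I(j)}$ and $\bDel_j=(\bDel_{j1},\dots,\bDel_{jq})$. By Lemma~\ref{l3}, it suffices to bound, for each of the $d^2$ positions,
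\begin{equation}\label{xi3}
\frac1{qT}\sum_j\beta_j\bU_j^\top\bZ=\frac1{pq^2}\Big\{(\bs\beta^\top\otimes\bI_p)\bSig+\sum_j\beta_j\bDel_j\Big\}\bV .
\end{equation}
By \eqref{sizes}, $\E_*\chi_I^2\lesssim1$, $\|\bs\beta\|_2^2=\Op(q)$ and $\|\bV\|_\Fr^2=\Op(pq)$. The squared norm of \eqref{xi3} is therefore $\Op(p\psi_\infty)$, provided that
\begin{equation}\label{claim}
\Big\|\sum_j\beta_j\bDel_j\Big\|_\Fr^2=\Op(p^2q^2/T).
\end{equation}

To prove \eqref{claim}, let $\chi_I^0$ be the corresponding entry of $\bG_2^\top\bF\bLam_I$, and let $\chi_I^1=\chi_I-\chi_I^0$. Split $\beta_j=a_j^0\chi^0_{I(j)}+a_j^1\chi_{I(j)}+a_j^0\chi^1_{I(j)}$. The first weights are independent of the noise and uniformly $\Op(1)$, so \eqref{m2} applies to them. The second weights are covered by \eqref{decouple}, since $\E_*\chi_I^2\lesssim1$ and $\E\sum_j\|\bDel_j\|_\Fr^2\lesssim p^2q^2/T$.

The third weights are covered in the same way, by averaging over $\bG_1,\bG_2$, once we show that $(\chi^1_{I(j)})_j$ has a conditional second moment matrix of bounded norm. Take $\bs\theta\in\mathbb R^q$ and let $\bar\theta_l$ be its average over $I(l)$. Then $\sum_j\theta_j\chi^1_{I(j)}$ is an entry of $p^{-1}\bG_2^\top\bQ\bG_1$, where
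\[
\bQ=\sum_l\bar\theta_l\big\{\bX_l\bU_l^\top+\bU_l(\bX_l-\bU_l)^\top\big\}.
\]
Its conditional second moment is $\|\bQ\|_\Fr^2/(pT)^2$. By \eqref{event},
\[
\|\bQ\|_\Fr\lesssim\|(\bU_1,\dots,\bU_q)\|_2\Big(pT\sum_l\bar\theta_l^2\Big)^{1/2}\lesssim pT\|\bs\theta\|_2 .
\]
This proves \eqref{claim}.

\emph{The term $\bs\Xi_4$.} The $(\nu,v)$ entry of $qT\bs\Xi_4$ is $\tr\{(\bI_T-\bS^\top\bS)\mb W_v\bU_{(\nu)}^\top\}$, where $\mb W_v\in\mathbb R^{T\times q}$ has columns $a_j\bD_{I(j)}\be_v$. Averaged over $\bS$, this entry has mean zero and variance at most $2n^{-1}\|\mb W_v\|_\Fr^2\|\bU_{(\nu)}\|_2^2$. Hence
\[
\E_\bS\|\bs\Xi_4\|_\Fr^2\lesssim\frac p{nq^2T}\sum_ja_j^2\|\bD_{I(j)}\|_\Fr^2 .
\]
The matrices $\bD_I$ do not depend on $\mb g_1,\mb g_2$. By \eqref{sizes} and Lemma~\ref{l3}, the last sum is $\Op(qT\epsilon^2)$.
\end{proof}

\subsection*{A.2 Lemmas for the lower bound}

The first inequality in the next lemma is of the type used by Barnes et al.\ (2020). The second is a Fisher information form of the interactive data processing inequality of Hadar et al.\ (2019). We include a direct proof by second moments, in the spirit of Chakrabarti and Regev (2012).

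\begin{lemma}\label{l6}
Two parties hold independent inputs. Let $\Pi$ take at most $2^B$ values, and suppose that each event $\{\Pi=\pi\}$ is the product of an event of the first input and an event of the second. Let $\bs\xi\sim\mathcal N(\mb0,\bI)$ be a function of the first input, and let $\bs\omega\sim\mathcal N(\mb0,\bGam)$, of the same dimension, be a function of the second. Then $\bs\mu=\E(\bs\xi\mid\Pi)$ satisfies
\[
\E\|\bs\mu\|_2^2\le2B,\qquad\E(\bs\mu^\top\bs\omega)^2\le44B\|\bGam\|_2 .
\]
\end{lemma}

\begin{proof}
Let $L=-\log\Pp(\Pi=\pi)$, evaluated at $\pi=\Pi$, so that $\E L\le B$. The conditional law of $\bs\xi$ has density at most $e^L$ with respect to $\mathcal N(\mb0,\bI)$, and hence relative entropy at most $L$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\bM=\E(\bs\xi\bs\xi^\top\mid\Pi)-\bI$. Gaussian laws maximize entropy for given moments, so
\[
\|\bs\mu\|_2^2\le2L,\qquad\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le2L .
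\]
The first inequality of the lemma follows.

We have $\lambda-\log(1+\lambda)\ge\frac14\min(\lambda^2,|\lambda|)$ for $\lambda>-1$. Write $\bM=\bM_1+\bM_2$, where $\bM_2$ is the spectral part with eigenvalues above $1$. Then
\begin{equation}\label{split}
\|\bM_1\|_2\le1,\qquad\bM_2\succeq0,\qquad\|\bM_1\|_\Fr^2+\tr\bM_2\le8L .
\end{equation}
Assume by scaling that $\|\bGam\|_2=1$. Write $\bs\omega=\mb W\bs\omega'$, where $\|\mb W\|_2=1$ and $\bs\omega'$ is a standard Gaussian function of $\bs\omega$. Apply the same decomposition to $\bs\omega'$, and multiply by $\mb W$ on the left and $\mb W^\top$ on the right. This gives $\E(\bs\omega\bs\omega^\top\mid\Pi)-\bGam=\bN_1+\bN_2$, where $\bN_1,\bN_2$ also satisfy \eqref{split}.

The inputs are independent both given $\Pi$ and unconditionally. Hence
\[
\E\langle\bM_1+\bM_2,\bN_1+\bN_2\rangle=\E\langle\bs\xi\bs\xi^\top-\bI,\bs\omega\bs\omega^\top-\bGam\rangle=0 .
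\]
By \eqref{split}, each of $\langle\bM_1,\bN_1\rangle$, $\langle\bM_1,\bN_2\rangle$ and $\langle\bM_2,\bN_1\rangle$ is at most $8L$ in absolute value. Therefore $\E\langle\bM_2,\bN_2\rangle\le24B$. Since $\bs\mu\bs\mu^\top\preceq\bI+\bM\preceq2\bI+\bM_2$,
\[
\E\{(\bs\mu^\top\bs\omega)^2\mid\Pi\}\le2\|\bs\mu\|_2^2+\bs\mu^\top\bN_2\bs\mu\le4L+16L+\langle\bM_2,\bN_2\rangle .
\]
Taking expectations completes the proof.
\end{proof}

\paragraph{A family of models.}
Fix an allocation rule of reach at most $h$, with its set of pairs $\cH$. Fix any $\bC$ allowed by Assumption~\ref{a1}. Put $\bP=\bC\bC^\top$, and let $\bK$ agree with $\bP$ on $\cH$ and vanish elsewhere. The entries of $\bP$ are at most $\kappa^2$ in absolute value, so $\|\bK\|_2\le\kappa^2h$.

Let $p_0=\lceil p/2\rceil$ and $p_1=p-p_0$. Take $\bR_0\in\mathbb R^{p_0\times k}$ with $\bR_0^\top\bR_0=p_0\bI_k$, with entries bounded by $\sqrt2$, and with first column all ones. The discrete cosine basis provides such a matrix. For $\bd\in\mathbb R^{p_1}$, set
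\[
\bR_{\bd}=\begin{pmatrix}\bR_0\\ \bd\be_1^\top\end{pmatrix}.
\]
The periods will be independent and identically distributed, so we describe one period. The entries of $\bF_t$ and of the top $p_0$ rows of $\mb E_t$ are independent $\mathcal N(0,1)$. Put $\bs\phi=\bC\bF_t^\top\be_1\sim\mathcal N(\mb0,\bP)$. Summing the top $p_0$ entries of each column of $\mb Y_t$ and dividing by $\sqrt{p_0}$ gives
\[
\mb y^+=\sqrt{p_0}\,\bs\phi+\bs\varepsilon,\qquad\bs\varepsilon\sim\mathcal N(\mb0,\bI_q).
\]
Let $\mb y^-\in\mathbb R^{qp_1}$ stack the bottom $p_1$ entries of the columns. We specify the bottom noise by
\[
\mb y^-=\mb u+\bs\xi,\qquad\mb u=\bs\phi\otimes\bd+\bTh\bs\varepsilon+\mb v .
\]
Here $\bs\xi\sim\mathcal N(\mb0,\bI)$ and $\mb v\sim\mathcal N(\mb0,\bQ)$ are independent of each other and of the preceding variables, and
\[
\bQ=\bI-\bTh\bTh^\top-\bK\otimes\bd\bd^\top .
\]
The parameters $\bd$ and $\bTh\in\mathbb R^{qp_1\times q}$ are restricted by
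\begin{equation}\label{domain}
\|\bTh\|_2\le1/2,\qquad\kappa^2h\|\bd\|_2^2\le1/4 .
\end{equation}
Then $\bQ\succeq\bI/2$. The bottom noise has covariance $2\bI-\bK\otimes\bd\bd^\top$, so the full noise covariance has norm at most $4$. Assumption~\ref{a2} follows from Chebyshev's inequality. Thus these models belong to $\mathcal P$.

The components of the top blocks orthogonal to the vector of ones are independent of $(\bs\phi,\bs\varepsilon,\mb v,\bs\xi)$, and their law is free of the parameters. We reveal them to all parties and count them as shared randomness. The remaining data are centered Gaussian, with $\cov(\mb y^+)=p_0\bP+\bI$ and
\begin{equation}\label{covs}
\cov(\mb y^-,\mb y^+)=\sqrt{p_0}\,\bP\otimes\bd+\bTh,\qquad\cov(\mb y^-)=2\bI+(\bP-\bK)\otimes\bd\bd^\top .
\end{equation}

Now fix the realized allocation and the shared randomness, so that the protocol is deterministic. Let $\Pi=(\Pi_1,\dots,\Pi_s)$ be the conversations on the links, and let $f(\pi)=\Pp(\Pi=\pi)$, a smooth function of the parameters. Let $\cH'$ be a symmetric set of pairs that contains all pairs sharing a node and has at most $h'$ pairs in each row. Let $\bK'$ agree with $\bP$ on $\cH'$ and vanish elsewhere. For $\nu\in[p_1]$, let $\partial_\nu$ denote the derivative with respect to $(\bd,\bTh)$ in the direction
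\begin{equation}\label{direction}
\big(\be_\nu,\ -\sqrt{p_0}\,\bK'\otimes\be_\nu\big).
\end{equation}

\begin{lemma}\label{l7}
Put $x=B$ for a one-round protocol and $x=pB$ otherwise. At every parameter value satisfying \eqref{domain},
\[
\mathcal I:=\sum_{\nu=1}^{p_1}\E\{\partial_\nu\log f(\Pi)\}^2\lesssim pqh'x .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a representation of the score.} Define the $q$-vector
\[
\bs\omega=\bs\phi-\sqrt{p_0}\,\bK'\bs\varepsilon+\big(\sqrt{p_0}\,\bK'\bTh^\top-\bK\otimes\bd^\top\big)\bQ^{-1}\mb v .
\]
Direct calculation gives
\begin{equation}\label{omega}
\cov(\bs\omega,\mb y^+)=\sqrt{p_0}(\bP-\bK'),\qquad\cov(\bs\omega,\mb u)=(\bP-\bK)\otimes\bd^\top .
\end{equation}
By \eqref{domain} and $\bQ\succeq\bI/2$,
\begin{equation}\label{varomega}
\operatorname{var}(\omega_j)\lesssim1+p\|\bK'\be_j\|_2^2+\|\bd\|_2^2\|\bK\be_j\|_2^2\lesssim ph'.
\end{equation}

Consider the auxiliary family of laws of $(\mb y^+,\ \mb y^-+\tau\,\bs\omega\otimes\be_\nu)$, indexed by $\tau$. By \eqref{omega}, the derivative of its covariance matrix at $\tau=0$ equals the derivative $\partial_\nu$ of the covariance matrix given by \eqref{covs}. The score of a nondegenerate centered Gaussian family is determined by the covariance and its derivative. The two families therefore have the same score for the data, and hence for $\Pi$.

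Let $\mathcal W$ collect $(\bs\phi,\bs\varepsilon,\mb v)$ over all periods. In the auxiliary family, the law of $\mathcal W$ does not depend on $\tau$, and given $\mathcal W$ the parameter $\tau$ shifts the mean of a Gaussian vector with identity covariance. So the joint score of $\mathcal W$ and the data at $\tau=0$ is the $\nu$-th coordinate of
\[
\sum_{i=1}^s\mb s_i,\qquad\mb s_i=\sum_{t=1}^T\sum_{j\in J_i}\omega_{tj}\bs\xi_{tj},
\]
where $\bs\xi_{tj}\in\mathbb R^{p_1}$ is block $j$ of $\bs\xi$ in period $t$. The score of $\Pi$ is the conditional expectation of this joint score. By Jensen's inequality,
\begin{equation}\label{jensen}
\mathcal I\le\E\Big\|\sum_i\bar{\mb s}_i\Big\|_2^2,\qquad\bar{\mb s}_i=\E(\mb s_i\mid\mathcal W,\Pi).
\end{equation}

\emph{Step 2: the links contribute additively.} A subscript $J$ will denote the coordinates of the columns in $J$ over all periods. Given $\mathcal W$, the input of node $i$ is a function of $\bs\xi_{J_i}$, and these vectors are independent. A transcript consistent with the server's strategy occurs exactly when each node's input is consistent with its own conversation. Thus, given $\mathcal W$, the event $\{\Pi=\pi\}$ is a product of events $\{\bs\xi_{J_i}\in A_i\}$, where $A_i$ depends only on $\pi_i$ and $(\mb y^+_{J_i},\mb u_{J_i})$.

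Consequently, the $\bs\xi_{J_i}$ remain independent given $(\mathcal W,\Pi)$. For $i\ne i'$, this gives $\E\,\bar{\mb s}_i^\top\bar{\mb s}_{i'}=\E\,\mb s_i^\top\mb s_{i'}=0$. So \eqref{jensen} becomes $\mathcal I\le\sum_i\E\|\bar{\mb s}_i\|_2^2$.

\emph{Step 3: one link.} Fix $i$ and write $J=J_i$. Both $\bP-\bK$ and $\bP-\bK'$ vanish on $J\times J$. By \eqref{omega}, the Gaussian vector $\bs\omega_J\in\mathbb R^{mT}$ is therefore independent of $(\mb y_J^+,\mb u_J)$. By \eqref{varomega} and independence over time, its covariance $\bGam$ satisfies $\|\bGam\|_2\lesssim mph'$.

Condition on $(\mb y_J^+,\mb u_J)$. Then $\Pi_i$ is the transcript of a two-party protocol with independent inputs. One party is node $i$, with input $\bs\xi_J$. The other is the rest of the network, to which we give $\mathcal W$ and all other blocks of $\bs\xi$. Let $\bs\mu_\nu\in\mathbb R^{mT}$ be the conditional mean, given $\Pi_i$, of the $\nu$-th coordinates of the blocks of $\bs\xi_J$. By the product structure in Step 2, the $\nu$-th coordinate of $\bar{\mb s}_i$ is $\bs\mu_\nu^\top\bs\omega_J$. The second inequality of Lemma~\ref{l6}, applied for each $\nu$, gives
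\[
\E\|\bar{\mb s}_i\|_2^2\le44p_1B\|\bGam\|_2 .
\]
In a one-round protocol, $\Pi_i$ depends only on the input of node $i$, so it is independent of $\bs\omega_J$. The first inequality of Lemma~\ref{l6}, applied to the whole vector $\bs\xi_J$, then gives
\[
\E\|\bar{\mb s}_i\|_2^2\le\|\bGam\|_2\sum_\nu\E\|\bs\mu_\nu\|_2^2\le2B\|\bGam\|_2 .
\]
Summing over the $s=q/m$ links proves the lemma.
\end{proof}

\subsection*{A.3 Proof of Theorem~\ref{t1}}

\begin{proof}
Suppose that $\bM=\bR\bH+\bs\Xi$ and that $\bR\bH$ has $k$-th singular value $\lambda>0$. Let $\check\bU$ contain the $k$ leading left singular vectors of $\bM$. If $\|\bs\Xi\|_2\le\lambda/2$, the $k$-th singular value of $\bM$ is at least $\lambda/2$. The component of $\check\bU$ orthogonal to the columns of $\bR$ then has norm at most $2\|\bs\Xi\|_\Fr/\lambda$. Since $\cD$ is bounded, we have in all cases
\[
\cD^2(\check\bU,\bR)\lesssim\|\bs\Xi\|_\Fr^2/\lambda^2 .
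\]
For both decompositions in \eqref{decomp}, Lemma~\ref{l4} and Assumption~\ref{a1} give $\lambda^{-2}=\Op(1/p)$. The two rates follow from Lemma~\ref{l5} with $\sigma=1$, because $qhm\ge h^2$ and $\epsilon^2/(nq)\le1/(pqhn)+1/(qT)$.

It remains to treat rounding. With probability tending to one, all data entries, Gaussian draws and transmitted numbers, as well as $\|(\bG_2^\top\bZ)^{-1}\|_2$, are bounded by a fixed power of $pqT$. The matrices $\wh\bM$ and $\wt\bM$ are formed from these quantities by sums of polynomially many products of bounded degree, with $\bG_2^\top\bZ$ the only matrix inverted. Clip each transmitted number at $\pm(pqT)^K$ and round it to a multiple of $(pqT)^{-K}$. For a large constant $K$, this changes $\wh\bM$ and $\wt\bM$ by $o_p(1/(pqT))$, which can be absorbed into $\bs\Xi$. Each number then takes $\mathcal O(\log(pqT))$ bits.
\end{proof}

\subsection*{A.4 Proof of Theorem~\ref{t2}}

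\begin{proof}
Put $x=B/\ell$ for one round and $x=pB/\ell$ for two rounds. Let $n=\min(T,\lfloor x/p\rfloor)\ge1$. For large $K_0$, the procedures of Sections~\ref{sec2.3} and \ref{sec2.4} respect the budget. We apply Theorem~\ref{t1} in three ranges.

If $x\le p^2h/q$, use $\wh\bR$. The term $1/(p^2h^2)$ is at most twice the third term of $\psi(x)$.

If $p^2h/q<x\le p^2h$, use $\wt\bR$. Its rate is $\lesssim\psi_\infty+1/(qhx)+1/(p^2qhm)\lesssim\psi(x)$.

If $x>p^2h$, condition on the allocation and use $\wt\bR$ with the nodes themselves as strata. Theorem~\ref{t1} with $h=m$ gives the rate $\psi_\infty+1/(qmx)$, and $1/(qmx)$ is at most twice the fourth term of $\psi(x)$.
\end{proof}

\subsection*{A.5 Proof of Theorem~\ref{t3}}

\begin{proof}
Let $x$ be as in Lemma~\ref{l7}. It suffices to prove the bound for each of the four terms of $\psi(x)$ separately.

\emph{A common reduction.} For $\rho\le1$, give the coordinates of $\bd$ independent priors with density $\rho^{-1}\cos^2\{\pi z/(2\rho)\}$ on $[-\rho,\rho]$. Each has Fisher information $\pi^2/\rho^2$. The matrix $\bTh$ will either be a function of $\bd$ or have a prior of its own. In each case the prior density $\varpi$ of the free parameters is Lipschitz, has compact support, and does not depend on the realized allocation. Put $\mathcal I_0=\sum_\nu\E(\partial_\nu\log\varpi)^2$.

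Let $\wh\bd$ minimize $\cD(\check\bR,\bR_{\bd'})$ over $\bd'\in[-\rho,\rho]^{p_1}$. Fix the allocation and the shared randomness. Since $\partial_\nu\delta_\nu=1$, integration by parts gives
\[
\sum_\nu\E\big[(\wh\delta_\nu-\delta_\nu)\,\partial_\nu\log\{\varpi f(\Pi)\}\big]=p_1 .
\]
The score of $\Pi$ has conditional mean zero given the parameters. The Cauchy--Schwarz inequality therefore yields $\E\|\wh\bd-\bd\|_2^2\ge p_1^2/(\mathcal I_0+\sup\mathcal I)$, which is the van Trees inequality (Gill and Levit, 1995). Suppose that, for every realization of the allocation and the shared randomness,
\begin{equation}\label{goal}
\mathcal I_0+\sup\mathcal I\lesssim p/\rho^2 .
\end{equation}
Then $\E\|\wh\bd-\bd\|_2^2\gtrsim p\rho^2$. As $\|\wh\bd-\bd\|_2^2\le4p\rho^2$, it follows that $\|\wh\bd-\bd\|_2^2\gtrsim p\rho^2$ with probability bounded away from zero.

The matrices $\bR_{\bd}$ and $\bR_{\wh\bd}$ have orthogonal columns and differ only in the first column. Let $\vartheta$ be the angle between their first columns. Then
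\[
\cD^2(\bR_{\wh\bd},\bR_{\bd})=2\sin^2\vartheta\ge\frac{2p_0\|\wh\bd-\bd\|_2^2}{(p_0+\|\bd\|_2^2)(p_0+\|\wh\bd\|_2^2)}\ge\frac{\|\wh\bd-\bd\|_2^2}{2p_0}.
\]
Also, $\cD(\bR_{\wh\bd},\bR_{\bd})\le2\cD(\check\bR,\bR_{\bd})$ by the choice of $\wh\bd$. Thus \eqref{goal} implies that, for some model in the support of the prior, $\cD^2(\check\bR,\bR)\gtrsim\rho^2$ with probability bounded away from zero. We now verify \eqref{goal} for four choices of $\rho$. Below, $K_1$ is a sufficiently large constant.

\emph{The first term.} Here we use the simpler model $\mb y^-=\bs\phi\otimes\bd+\bs\xi$, with $\partial_\nu=\partial/\partial\delta_\nu$. Even if $\bs\phi$ and all the data are revealed, the total Fisher information is $p_1T\tr\bP\lesssim pqT$. So \eqref{goal} holds with $\rho^{-2}=qT$.

\emph{The second term.} Use the family of Section A.2 with $\cH$ equal to the set of all pairs, so that $h=q$ and $\bK=\bP$. Take $\bTh=-\sqrt{p_0}\,\bP\otimes\bd$ and $\rho^{-2}=K_1p^2q^2$. Then $\|\bTh\|_2\le\kappa^2pq\rho$, and \eqref{domain} holds. By \eqref{covs}, the law of the data does not depend on $\bd$. Hence $\mathcal I=0$ and \eqref{goal} holds.

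These two arguments apply equally when $\Pi$ is replaced by the whole data set. This proves the statement about pooled estimators.

\emph{The third term.} Return to the set $\cH$ of the given rule. Take
\[
\bTh=-\sqrt{p_0}\,\bK\otimes\bd,\qquad\rho^{-2}=K_1h(p^2h+qx).
\]
Then $\|\bTh\|_2\le\kappa^2ph\rho$, and \eqref{domain} holds. Differentiation with respect to $\delta_\nu$ in this subfamily is differentiation in the direction \eqref{direction} with $\cH'=\cH$. Lemma~\ref{l7} gives $\mathcal I\lesssim pqhx$, and $\mathcal I_0=p_1\pi^2/\rho^2$. So \eqref{goal} holds.

In this subfamily, each row of the noise covariance has at most $ph$ nonzero off-diagonal entries, each $\lesssim\rho\le1/(ph)$ in absolute value. They link only pairs of columns in $\cH$. By \eqref{covs}, the law of a single column involves neither $\bd$ nor $\cH$. These are the properties used in Remark~1.

\emph{The fourth term.} Take $\rho^{-2}=K_1qm(p^2h+x)$, and let $\bTh$ be independent of $\bd$. View $\bTh$ as a $q\times q$ array of vectors in $\mathbb R^{p_1}$, and set the vectors outside $\cH$ to zero. Let $\varphi$ be the density under which the remaining entries are independent $\mathcal N(0,\gamma^2)$, where $\gamma^{-2}=K_1ph$.

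Bandeira and van Handel (2016) proved the following bound. A matrix with independent centered Gaussian entries and smaller dimension $q$ has expected norm at most an absolute constant times $\sigma_1+\sigma_2+\sigma_*\sqrt{\log q}$. Here $\sigma_1^2$ and $\sigma_2^2$ are the largest row and column sums of the variances, and $\sigma_*^2$ is the largest variance. Under $\varphi$, this gives $\E\|\bTh\|_2\lesssim\gamma(\sqrt{ph}+\sqrt{\log q})$. Since $p\ge\log q$, we have $\E\|\bTh\|_2\le1/8$ for large $K_1$.

Let $\zeta(z)=\min\{1,(2-4z)_+\}$, and give $\bTh$ the density proportional to $\varphi(\bTh)\zeta(\|\bTh\|_2)^2$. Then \eqref{domain} holds on the support of the prior. Since $\zeta=1$ on $[0,1/4]$, Markov's inequality shows that the normalizing constant is at least $1/2$.

Now let $\cH'$ consist of the pairs that share a node in the realized allocation, so that $h'=m$. The direction of differentiation depends on this realization, although the prior does not. Since $\cH'\subset\cH$, the direction \eqref{direction} moves only free entries of $\bTh$. Its second component has squared Frobenius norm $p_0\|\bK'\|_\Fr^2\lesssim pqm$. The function $\zeta(\|\bTh\|_2)$ is $4$-Lipschitz in the Frobenius norm. Hence the information of the prior of $\bTh$ in this direction is at most
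\[
2\int\varphi\,\big(\zeta\,\partial_\nu\log\varphi+2\,\partial_\nu\zeta\big)^2\lesssim pqm(\gamma^{-2}+1)\lesssim p^2qmh .
\]
Thus $\mathcal I_0\lesssim p(\rho^{-2}+p^2qmh)$, while Lemma~\ref{l7} gives $\mathcal I\lesssim pqmx$. So \eqref{goal} holds, and the proof is complete.
\end{proof}

\subsection*{A.6 Proof of Theorem~\ref{t4}}

\begin{proof}
Divide all observations by $\sqrt T$. This multiplies $\wh\bM$ by a positive scalar and leaves $\wh\bR$ unchanged. The rescaled factors have second moment matrix $\bF^\top\bF/T^2$. By Assumption~\ref{a5}, its eigenvalues lie in $[1/\kappa',\kappa']$ with probability arbitrarily close to one when $\kappa'\ge\kappa$ is large. On this event, Section A.1 applies with $\kappa'$ in place of $\kappa$ and with $\sigma=T^{-1/2}$. As in the proof of Theorem~\ref{t1}, Lemmas~\ref{l4} and \ref{l5} give
\[
\cD^2(\wh\bR,\bR)=\Op\Big(\frac{\sigma^2}{qT}+\frac{\sigma^4}{p^2h^2}\Big)=\Op\Big(\frac1{qT^2}+\frac1{p^2h^2T^2}\Big).\qedhere
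\]
\end{proof}

\end{document}
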